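# Antagonistic Control with Quadratic Outputs: The Price of Polynomial Storage Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anand and Teixeira bound the worst-case cost of an antagonistic input to a polynomial system by a sum-of-squares (SOS) program. They suggest that storage functions of higher degree may tighten the bound. We study how much this program can lose on stable, controllable linear dynamics with two quadratic outputs: the square of one linear function of the state, and the instantaneous actuator power. This class has no duality gap. We construct systems with two inputs and $n$ states on which every polynomial storage function, of any degree, overestimates the cost by a factor of order at least $\sqrt n$. The same holds for every storage function of the state that is $C^4$ near the origin. Conversely, on the whole class, a quartic SOS storage function loses a factor of order at most $\sqrt\kappa\,\log(2+\kappa)$, where $\kappa$ is the time-bandwidth product of the free responses. Our examples have $\kappa=O(n)$, so the dependence on $\kappa$ is sharp up to the logarithm. The loss is also at most polynomial in $n$, and it can reach $(n-1)^{1/8}$ with a single input.

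## 1 Introduction

We study continuous-time systems of the form

$$
\begin{aligned}
\dot z&=Az+Bw, & \dot w&=-w+u,\\
y_1&=(Cz)^2, & y_2&=|w|^2,
\end{aligned}\tag{1}
$$

where $z\in\mathbb R^\nu$ is the plant state, $w\in\mathbb R^m$ is the actuator state, $u$ is the input, and $C$ is a row vector. The full state $x=(z,w)$ has dimension $n=\nu+m$ and starts at zero. The associated *antagonistic control problem* is

$$
V=\sup_{u\in\mathcal L_{2e}}\Big\{\int_0^\infty y_1^2\,dt\ \Big|\ \int_0^\infty y_2^2\,dt\le 1\Big\}.\tag{2}
$$

A threshold $\delta$ in place of $1$ multiplies every value below by $\delta$.

**Example 1.** An adversary injects $u$ into the actuators of a linear plant. The detector integrates the squared actuator power, and the damage is the integral of the squared power at a load. Both quantities penalize short bursts more than an energy does. Then $V$ is the largest damage that raises no alarm. ◁

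System (1) belongs to the polynomial class of Anand and Teixeira [1, Section 4]. Their program minimizes $\gamma\ge0$ over SOS polynomials $S(x)$ such that

$$
\gamma y_2^2-y_1^2-\nabla S(x)\cdot\dot x\tag{3}
$$

is SOS in $(x,u)$. Let $U$ be its infimum over all degrees of $S$.

Let $W$ be the infimum of $\gamma$ under much weaker requirements: $S$ is any function that is $C^4$ near $x=0$, and (3) is nonnegative near $(x,u)=0$. A lower bound on $W$ also applies to stronger positivity certificates, to regional SOS programs, and to rational storage functions that are regular at the origin.

For linear outputs and one constraint, the semi-definite program in [1, Section 2] is exact. For polynomial systems, [1] names two possible sources of conservatism, a duality gap and the use of polynomial storage functions, but does not quantify them. In (1) the first source is absent, so $U/V$ measures the second, together with the SOS test.

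**Contributions:** We show that no choice of degree makes the SOS program accurate to a constant factor, even with linear dynamics and quadratic outputs. We also determine its worst-case loss on (1), up to a logarithm, in terms of the time-bandwidth product $\kappa$ of Definition 7. Table 1 lists the results, all of which are under Assumption 2. The lower bounds concern storage functions of $x$, as in [1], and do not cover certificates that add filter states. We have not optimized the absolute constants.

*Table 1. Conservatism of the SOS program for (1).*

| Inputs | Systems | Result | Guarantee |
|---|---|---|---|
| $m=2$ | Explicit family, $\kappa\lesssim n$ | Theorem 4 | $U\ge W\gtrsim\sqrt n\,V$ |
| $m=1$ | Recursive family | Theorem 5 | $U\ge W\ge(n-1)^{1/8}V$ |
| Any | All | Theorem 8 | $U\lesssim\sqrt\kappa\,\log(2+\kappa)\,V$ |
| Any | All | Theorem 10 | $U\le256\,\nu^7V$ |

**Related works:** Willems [2] showed that every valid dissipation inequality has a storage function, which need not be smooth. Rosier and Sontag [3] separated continuous, Lipschitz and differentiable storage functions. Polynomial Lyapunov functions can fail to exist for stable polynomial systems [4], and can need unbounded degree for planar switched systems [5]. These results concern existence, whereas ours quantify the loss in a finite bound.

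For the joint spectral radius, quadratic Lyapunov functions lose a factor of at most $\sqrt n$ [6], and SOS Lyapunov functions of growing degree remove the loss [7]. In our setting, raising the degree has no such effect. Upper bounds are available for the peak gain of linear systems [8] and for the $L_2$ gain of systems with quadratic outputs [9]. We know of no earlier lower bound on the conservatism of polynomial storage functions for an $L_4$ gain that grows with the system order.

Several tools below are borrowed. Testing a certificate on a measure that satisfies only finitely many moment conditions is the viewpoint of [10]. Randrianantoanina [11] used moment matching for sums of independent variables, building on Rosenthal [12], to show that isometric subspaces of $L_p$ with $p\ge4$ even can differ in complementation. Our random test state is related to that idea. We also use Rudin–Shapiro polynomials [13], widely separated frequencies as a substitute for independent variables (as in [14]), and Takenaka–Malmquist coordinates [15].

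**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|_p$ is the $L_p$ norm or its induced norm, and $\mathcal L_{2e}$ is the space of locally square integrable signals. The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants, and $c_1,c_2,\dots$ are such constants. We write $g(\tau)=(Ce^{A\tau}B)^\top$ for $\tau\ge0$, and $G$ for the convolution operator $w\mapsto Cz$. Functions on $[0,\infty)$ are extended by zero, and a hat denotes the Fourier transform. For a polynomial $S(z)$, put $\dot S=\nabla S(z)\cdot(Az+Bw)$. The symmetric four-linear form of a quartic form $S$ is $S[\cdot,\cdot,\cdot,\cdot]$.

## 2 Lower bounds

We use the following assumption throughout.

**Assumption 2.** $A$ is Hurwitz, $(A,B)$ is controllable, and $C\ne0$. ◁

We first show that only the quartic part of a storage function matters.

**Lemma 3.** *The following statements hold.*

*(a) $V=\|G\|_4^4$.*

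*(b) $W$ is the infimum of those $\gamma$ for which a quartic form $S(z)$ satisfies*

$$
\dot S+(Cz)^4\le\gamma|w|^4\qquad\text{for all }z,w.\tag{4}
$$

*(c) If (4) holds and a bounded signal $w$ steers the plant from $0$ to $z$, then $0\le S(z)\le\gamma\|w\|_4^4$. Moreover, $V\le W\le U$.*

**Proof.** The two integrals in (2) are $\|Gw\|_4^4$ and $\|w\|_4^4$. Every smooth $w$ with compact support in $(0,\infty)$ is produced by $u=\dot w+w$, and such signals are dense in $L_4$. This proves (a).

For (b), let $S$ be admissible in the definition of $W$, with homogeneous Taylor terms $S_1,\dots,S_4$. Suppose that the first nonzero term is $S_j$ with $j<4$. Scaling $(x,u)$ to zero in (3) gives $\nabla S_j\cdot\dot x\le0$ everywhere, so $S_j$ never increases along a trajectory. Since (1) is controllable, $S_j$ is constant, a contradiction.

The same scaling now shows that (3), with $S_4$ in place of $S$, is nonnegative everywhere. It is affine in $u$, so $\partial S_4/\partial w=0$. This gives (4). The converse is immediate.

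For (c), integrating (4) along a free motion gives $S\ge0$. Integrating from the origin then gives the upper bound on $S(z)$ and $V\le\gamma$. Finally, $W\le U$ by definition. ∎

By (a), $V$ is the least $\gamma$ with $\int y_1^2\le\gamma\int y_2^2$ on all trajectories. Thus (2) has no duality gap.

### 2.1 Two inputs

Let $\mathcal T_N$ be the space of real trigonometric polynomials of period $1$ and degree at most $N$. Norms and convolutions of periodic functions are taken over one period. Let $e_j(\theta)=e^{2\pi ij\theta}$. The Fejér kernel $K_L=\sum_{|j|<L}(1-|j|/L)e_j$ is nonnegative and has mean $1$.

Let $L$ be a power of two. By [13], there are signs $\varepsilon_0,\dots,\varepsilon_{L-1}$ with $|\sum_{j=0}^{L-1}\varepsilon_je_j|\le\sqrt{2L}$ everywhere. Define

$$
v=\frac1{4\sqrt L}\,K_L*\sum_{|j|<L}\varepsilon_{|j|}e_j .
$$

The plant has state $z\in\mathcal T_{2L-1}$ and is given by

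$$
\begin{gathered}
Az=z'-z,\qquad Bw=b_1w_1+b_2w_2,\qquad Cz=z(0),\\
b_1=2K_{2L}-K_L,\qquad b_2(\theta)=L^{1/4}(1-\cos2\pi\theta)\,v(\theta).
\end{gathered}\tag{5}
$$

This is a bank of damped oscillators with simple poles $-1+2\pi ij$, $|j|<2L$, and $n=4L+1$. All these modes have nonzero coefficients in $b_1$, so Assumption 2 holds. The coefficients of $b_1$ equal $1$ for $|j|\le L$.

**Theorem 4.** *For the system (1), (5), the following statements hold.*

*(a) $V\le8^4$.*

*(b) $U\ge W\gtrsim\sqrt n$.*

**Proof.** The function $v$ is even, $|v|\le1$, and its Fourier coefficients satisfy $|v_j|\le1/(4\sqrt L)$. Its autocorrelation satisfies

$$
r(\tau):=\int_0^1v(t)v(t-\tau)\,dt=\frac{(K_L*K_L)(\tau)}{16L}\ge0,\qquad \int_0^1r=\frac1{16L},\qquad r(0)\ge\frac1{24}.\tag{6}
$$

We have $e^{A\tau}z=e^{-\tau}z(\cdot+\tau)$, so $g_k(\tau)=e^{-\tau}b_k(\tau)$. We will also use that $\int_0^\infty e^{-\tau}\phi\,d\tau\le2\int_0^1\phi$ for nonnegative $1$-periodic $\phi$.

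For (a), the first channel has $L_4$ gain at most $\|g_1\|_1\le6$. For the second, put $h_j=(1+i(\xi-2\pi j))^{-1}$. Then

$$
\hat g_2(\xi)=L^{1/4}\sum_jv_j\big(h_j-\tfrac12h_{j-1}-\tfrac12h_{j+1}\big).
$$

Since $\sum_j|h_j-h_{j+1}|\le\int_{\mathbb R}(1+s^2)^{-1}ds=\pi$, this channel has $L_2$ gain at most $L^{-1/4}$. Its $L_\infty$ gain is at most $\|g_2\|_1\le2L^{1/4}$. By the Riesz–Thorin theorem, its $L_4$ gain is at most the geometric mean $\sqrt2$. Hence $\|G\|_4\le8$.

For (b), let a quartic form $S$ satisfy (4), and put $D(z)=-\nabla S(z)\cdot Az$. Taking $w=0$ gives $D(z)\ge z(0)^4$.

*Step 1: the first input bounds $S$.* For $z\in\mathcal T_L$, the signal $w_1(1-\tau)=e^\tau z(-\tau)$, $0\le\tau\le1$, steers the plant from $0$ to $b_1*z=z$. Lemma 3(c) gives $0\le S(z)\le e^4\gamma\|z\|_4^4$. By polarization,

$$
|S[z_1,z_2,z_3,z_4]|\lesssim\gamma\prod_{k=1}^4\|z_k\|_4,\qquad z_k\in\mathcal T_L.\tag{7}
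$$

*Step 2: the second input produces a pulse.* The periodic solution of $\dot p=Ap+b_2v(t)$ lies in $\mathcal T_L$ and equals

$$
p(t)(\theta)=\int_0^\infty e^{-\tau}b_2(\theta+\tau)\,v(t-\tau)\,d\tau .
$$

Its output $\psi(t)=p(t)(0)$ belongs to $\mathcal T_{L-1}$, and

$$
\psi(0)=L^{1/4}\int_0^\infty e^{-\tau}(1-\cos2\pi\tau)\,v(\tau)^2d\tau\gtrsim L^{1/4}.
$$

Here we used $\int_{1/96}^{95/96}v^2\ge1/48$, which follows from (6) and $|v|\le1$.

The polynomial $\psi^2$ has fewer than $4L$ Fourier coefficients, so Cauchy–Schwarz gives $\psi(0)^4\le4L\int_0^1\psi^4$. Therefore

$$
a:=\int_0^1D(p)\,dt\gtrsim1,\qquad a=4\int_0^1S[p,p,p,b_2]\,v\,dt.\tag{8}
$$

The second relation holds because $S(p(t))$ is periodic.

*Step 3: independent pulses interact weakly.* Put $q=\int_0^1p(t)v(t)\,dt$. From (6) and $|b_2|\le2L^{1/4}$, for every $\theta$,

$$
\begin{aligned}
|q(\theta)|&=\Big|\int_0^\infty e^{-\tau}b_2(\theta+\tau)r(\tau)\,d\tau\Big|\lesssim L^{-3/4},\\
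\int_0^1p(t)(\theta)^2dt&\le4\sqrt L\int_0^\infty\!\!\int_0^\infty e^{-\tau-\sigma}r(\tau-\sigma)\,d\tau\,d\sigma\lesssim L^{-1/2}.
\end{aligned}
$$

Let $\Gamma$ be a centered Gaussian vector in $\mathcal T_L$ with covariance $\int_0^1p\otimes p\,dt$. The second estimate bounds the variance of $\Gamma(\theta)$, so $\mathbb E\|\Gamma\|_4^2\lesssim L^{-1/2}$.

The Gaussian fourth-moment formula gives

$$
\mathbb E D(\Gamma)=-12\,\mathbb E\int_0^1S[\Gamma,\Gamma,p,Ap]\,dt=12\,\mathbb E\,S[\Gamma,\Gamma,q,b_2].
$$

The last equality uses $Ap=\dot p-b_2v$ and $\int_0^1S[\Gamma,\Gamma,p,\dot p]\,dt=0$. By (7),

$$
0\le\mathbb E D(\Gamma)\lesssim\gamma\,L^{-1/2}L^{-3/4}L^{1/4}=\gamma/L.\tag{9}
$$

*Step 4: a random test state.* Draw $t$ uniformly from $[0,1]$. Given $t$, draw $\eta$ with

$$
\Pr(\eta=\pm1)=\frac{1\mp v(t)}3,\qquad \Pr(\eta=\pm2)=\frac{1\pm v(t)}6 .
$$

The first four conditional moments of $\eta$ are $0$, $2$, $2v(t)$ and $6$.

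Let $z$ be the sum of $M$ independent copies of $\eta\,p(t)$. When a moment of $z$ is expanded, every term in which some copy occurs exactly once vanishes. Hence, by (8),

$$
\mathbb E\,\nabla S(z)\cdot b_2=2Ma,\qquad \mathbb E D(z)=6Ma+4M(M-1)\,\mathbb E D(\Gamma).
$$

Evaluate (4) at this $z$ and $w=(0,4)$, drop $(Cz)^4$, and take expectations:

$$
8Ma\le6Ma+4M^2\,\mathbb E D(\Gamma)+256\gamma .
$$

With (8) and (9), this gives $1\lesssim a\lesssim\gamma(M/L+1/M)$. Choosing $M=\lceil\sqrt L\rceil$ yields $\gamma\gtrsim\sqrt L$. Lemma 3 completes the proof. ∎

Step 4 shows where the loss comes from. The test state contains about $\sqrt n$ pulses, whose amplitudes are skewed so that one constant input appears to feed them all. The input term of (4) is cubic in $z$ and responds to the skew. The mean dissipation depends only on fourth moments, which the skew leaves unchanged.

### 2.2 A single input

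The preceding proof gives the two inputs different roles. With one input, we instead multiply a small loss many times.

**Theorem 5.** *For every $j\ge1$, some system (1) with $m=1$ and $\nu=2^j$ satisfies Assumption 2 and $U\ge W\ge\nu^{1/8}V$.*

**Proof.** Take a single-input plant with values $V$ and $W$. Let $R_\theta=e^{\theta J}$ be the planar rotation by $\theta$, and let $\mathbf e=(1,0)$ be a row vector. Define a plant with state $Z\in\mathbb R^{\nu\times2}$ by

$$
\dot Z=AZ+\omega ZJ+2B\mathbf e\,w,
$$

and with linear output $CZ\mathbf e^\top$. It is stable and has impulse response $2\cos(\omega\tau)g(\tau)$. Denote its values by $V_\omega$ and $W_\omega$.

Let $\mu$ be the mean of $|\cos\theta|^{4/3}$ over a period, and let $\tilde\mu$ be its mean over $\Theta=\{0,\pm\pi/3\}$:

$$
\mu=\frac{\Gamma(7/6)}{\sqrt\pi\,\Gamma(5/3)}\approx0.57980,\qquad\tilde\mu=\frac{1+2^{-1/3}}3\approx0.59790 .
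$$

We claim that the new plant is controllable for large $\omega$, and that

$$
\limsup_{\omega\to\infty}V_\omega\le6\mu^3V,\qquad\liminf_{\omega\to\infty}W_\omega\ge6\tilde\mu^3W.\tag{10}
$$

Since $(\tilde\mu/\mu)^3>1.096>2^{1/8}$, the theorem follows by applying (10) $j$ times, starting from $\dot z=-z+w$ with $C=1$.

*The true value.* The new convolution operator is

$$
w\mapsto2\cos(\omega t)\,G(w\cos\omega t)+2\sin(\omega t)\,G(w\sin\omega t).
$$

Partition time into intervals of length $h=2\pi/\omega$, and let $E_h$ average over each interval. Both $(I-E_h)G$ and, by duality, $G(I-E_h)$ have norm at most $2\sup_{|s|\le h}\|g(\cdot+s)-g\|_1$, which tends to zero. In the limit we may therefore replace $G$ by $E_hGE_h$.

The resulting operator is a composition of two maps. One applies the matrix of $E_hGE_h$ across intervals, at each fixed position within an interval. By Fubini's theorem, its norm is at most $\|G\|_4$.

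The other is the orthogonal projection $\Pi$ onto $\cos\omega t$ and $\sin\omega t$ in each interval. With normalized measure on one interval, $\Pi w=\varrho\cos(\omega t-\theta_0)$, and Hölder's inequality gives $|\varrho|\le2\mu^{3/4}\|w\|_4$. Thus $\|\Pi\|_4^4\le\frac38\cdot16\mu^3$, which proves the first part of (10).

*The storage bound.* Put $H(\tau)=e^{A\tau}B\mathbf eR_{\omega\tau}$. For $Y\in\mathbb R^{\nu\times2}$, apply $w(1-\tau)=\operatorname{tr}(H(\tau)^\top Y)$ on $[0,1]$. By the Riemann–Lebesgue lemma, the linear map $Y\mapsto Z(1)$ tends to left multiplication by the invertible Gramian $\int_0^1e^{A\tau}BB^\top e^{A^\top\tau}d\tau$. Hence, for large $\omega$, all unit states are reachable with uniformly bounded inputs.

Let $(S_\omega,\gamma_\omega)$ satisfy (4) for the new plant, with $\omega\to\infty$ and $\gamma_\omega\to\gamma<\infty$. By Lemma 3(c), the forms $S_\omega$ are bounded, so a subsequence converges to a quartic form $S$. Setting $w=0$ and dividing (4) by $\omega$ shows that $S(ZR_\theta)$ is nonincreasing in $\theta$. Being periodic, it is constant.

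Now evaluate (4) at $Z=z\mathbf eR_\theta$ with input $\phi(\theta)w$, where $\phi(\theta)=(\cos\theta)^{1/3}/(2\tilde\mu)$, and average over $\Theta$. The coefficient of $\omega$ is the derivative of $S_\omega(z\mathbf eR_\theta)$ in $\theta$. It has only the harmonics $\pm2$ and $\pm4$, so its average is exactly zero.

The averages of $2\phi(\theta)\mathbf eR_{-\theta}$, $\cos^4\theta$ and $\phi^4$ are $\mathbf e$, $3/8$ and $1/(16\tilde\mu^3)$. Passing to the limit and using the invariance of $S$, we find that $s(z)=S(z\mathbf e)$ satisfies

$$
\dot s+\tfrac38(Cz)^4\le\frac{\gamma}{16\tilde\mu^3}\,w^4 .
$$

Hence $W\le\gamma/(6\tilde\mu^3)$, which proves the second part of (10). ∎

**Example 6.** One step of the construction gives the band-pass plant $2(s+1)/((s+1)^2+\omega^2)$, so that $n=3$. For all large $\omega$, (10) gives $V<1.17$, while the SOS program returns more than $1.28$ at every degree. ◁

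## 3 Upper bounds

We now construct SOS certificates that limit how far these lower bounds can be raised.

Write $p\preceq q$ when $q-p$ is SOS in $(z,w)$. For quadratic forms this is the pointwise order, and multiplication by a nonnegative quadratic form preserves it. The SOS forms of a given degree are a closed convex cone, so convergent integrals of squares are SOS.

### 3.1 Dependence on the time-bandwidth product

**Definition 7.** Let $f_z(\tau)=Ce^{A\tau}z$, $\tau\ge0$, be the free response from $z$. The *bandwidth* $\Omega$ and the *duration* $T$ are the least constants such that, for all $z$,

$$
f_z(0)^4\le\Omega\int_0^\infty f_z^4\,d\tau,\qquad\int_0^\infty\tau f_z^2\,d\tau\le T\int_0^\infty f_z^2\,d\tau .
$$

The *time-bandwidth product* is $\kappa=\Omega T$. ◁

Both constants are finite, because the free responses form a finite-dimensional space. The product $\kappa$ does not depend on $B$, on the state coordinates, or on the unit of time.

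**Theorem 8.** *Under Assumption 2, for any number of inputs,*

$$
U\lesssim\sqrt\kappa\,\log(2+\kappa)\,V.
$$

*A quartic SOS storage function achieves this bound.*

**Proof.** Scale $C$ so that $V=1$. Put $\Lambda=\log(2+\kappa)$ and $\Phi(z)=\|f_z\|_2^2$.

*Step 1: consequences of $V=1$.* For a unit vector $b\in\mathbb C^m$ and $\xi\ne0$, let $w=\operatorname{Re}(be^{i\xi t})$. The mean of $|w|^4$ is at most $3/8$. The steady-state output has mean fourth power $\frac38|\hat g(\xi)^\top b|^4$. Long truncations of this input give $|\hat g|\le1$, that is, $\|G\|_2\le1$.

If $w$ steers the plant from $0$ to $z$ and is then switched off, the remaining output is $f_z$. Thus

$$
\|f_z\|_p\le\|w\|_p,\qquad p=2,4.\tag{11}
$$

Shifts of free responses are free responses, so $\|f_z\|_\infty^4\le\Omega\|f_z\|_4^4$. This implies $\|f_z\|_\infty^2\le\Omega\|f_z\|_2^2$. Hence $|Cz|^p\le\Omega\|w\|_p^p$ for $p=2,4$, and duality gives

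$$
I:=\int_0^\infty|g|^{4/3}\le\Omega^{1/3},\qquad\|g\|_2^2\le\Omega.\tag{12}
$$

The definition of $T$ gives $\Phi(e^{2TA}z)\le\Phi(z)/2$. Splitting the past into intervals of length $2T$ and using (11), we get, for motions from the origin,

$$
\Phi(z(t))^{1/2}\le\sum_{j\ge0}2^{-j/2}\|w\|_{L_2[t-2(j+1)T,\;t-2jT]}.
$$

Minkowski's inequality and the definition of $T$ now give, respectively,

$$
\int_0^\infty\Phi(z(t))\,dt\le24T\|w\|_2^2,\qquad\int_0^\infty\Phi(e^{At}z)\,dt\le T\Phi(z).\tag{13}
$$

*Step 2: an auxiliary quadratic form.* Define $\rho=|g|^{4/3}/I$ and $k=I|g|^{2/3}$. Then $\int\rho=1$, $\rho k=|g|^2$, and $\|k\|_2^2=I^3\le\Omega$. Put

$$
d_t(z)=\int_0^\infty k(\tau-t)f_z(\tau)g(\tau)\,d\tau,\qquad N(z)=\int_{\mathbb R}|d_t(z)|^2dt .
$$

We claim that, for motions from the origin and for free motions respectively,

$$
\int_0^\infty N(z(t))\,dt\lesssim\Omega\Lambda^2\|w\|_2^2,\qquad\int_0^\infty N(e^{At}z)\,dt\le\Omega\,\Phi(z).\tag{14}
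$$

Let $g_\lambda(\tau)=e^{i\lambda\tau}g(\tau)$ and $\ell_\lambda(z)=\int g_\lambda f_z$. By Plancherel's theorem,

$$
N(z)=\frac1{2\pi}\int_{\mathbb R}|\hat k(\lambda)|^2|\ell_\lambda(z)|^2d\lambda .
$$

The weight has total mass at most $\Omega$, so it suffices to bound each $\ell_\lambda$. The signal $\ell_\lambda(e^{At}z)$ is the correlation of $f_z$ with $g_\lambda$, and $|\hat g_\lambda|\le1$. This proves the second part of (14).

The impulse response from $w$ to $\ell_\lambda(z)$ is the restriction to $s\ge0$ of

$$
h(s)=\int_{\mathbb R}g_\lambda(\tau)g(\tau+s)^\top d\tau .
$$

On the whole line, $\|\hat h(\xi)\|\le1$. Each component of $g$ is a free response, so (12) and the decay of $\Phi$ give $\|h(s)\|\le2\Omega\,2^{-s/(4T)}$ for $s\ge0$.

Set $\epsilon=\Omega/(2+\kappa)^2$ and $\chi(s)=(e^{-\epsilon s}-e^{-\Omega s})\mathbf 1_{s\ge0}$. Then

$$
|\hat\chi(\xi)|\le\min\{1/\epsilon,\ 1/|\xi|,\ \Omega/\xi^2\}.
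$$

Hence $\|\hat\chi\|_1\lesssim\Lambda$, and the Fourier transform of $h\chi$ has norm $\lesssim\Lambda$. The remainder satisfies

$$
\int_0^\infty\|h\|(1-\chi)\,ds\le\int_0^\infty\|h\|(\epsilon s+e^{-\Omega s})\,ds\lesssim\Omega\epsilon T^2+1\lesssim1 .
$$

The $L_2$ gain from $w$ to $\ell_\lambda(z)$ is therefore $\lesssim\Lambda$, which proves (14).

*Step 3: a quadratic storage function.* Let $N_0=(Cz)^2+\Phi/T+N/(\Omega\Lambda)$. By $\|G\|_2\le1$, (13) and (14), motions from the origin satisfy $\int N_0\,dt\le c_1\Lambda\|w\|_2^2$. Consider the available storage [2]

$$
P(z)=\sup_{w\in L_2}\int_0^\infty\big(N_0(z(t))-2c_1\Lambda|w|^2\big)\,dt,\qquad z(0)=z.
$$

The functional is quadratic in $(z,w)$ and strongly concave in $w$, so $P$ is a quadratic form. Taking $w=0$ gives $P\ge\Phi$. Splitting the motion into its free and forced parts gives $P(z)\le2\int_0^\infty N_0(e^{At}z)\,dt$. These bounds and the dynamic programming inequality yield

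$$
\Phi\preceq P\preceq c_2\Phi,\qquad\dot P\preceq2c_1\Lambda|w|^2-\frac\Phi T-\frac N{\Omega\Lambda}.\tag{15}
$$

*Step 4: the quartic storage function.* Let $a(\tau)=1+\int_0^\tau\rho$, which lies in $[1,2]$. Define

$$
Q(z)=\int_0^\infty kf_z^2\,d\tau,\qquad S_1(z)=\int_0^\infty af_z^4\,d\tau,\qquad S_2(z)=\int_0^\infty Q(e^{At}z)^2dt .
$$

The time derivative of $f_z(\tau)$ is $f_z'(\tau)+g(\tau)\cdot w$. Integrating by parts and completing a square under the integral gives

$$
\dot S_1=-(Cz)^4-\int\rho f_z^4+4\int af_z^3\,g\cdot w\ \preceq\ -(Cz)^4+16|w|^2Q.\tag{16}
$$

Since $Q(e^{At}z)=\int k(\sigma-t)f_z(\sigma)^2d\sigma$, we also have

$$
\dot S_2=-Q^2+\int_0^\infty f_z(\sigma)^2\Big[4\int_0^\infty k(\sigma-t)\,d_t(z)\cdot w\,dt\Big]d\sigma .
$$

The bracket is a quadratic form in $(z,w)$. By Cauchy–Schwarz, it is at most $4\sqrt{\Omega N}\,|w|\le N/\Lambda+4\Omega\Lambda|w|^2$. Thus

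$$
\dot S_2\preceq-Q^2+\Phi N/\Lambda+4\Omega\Lambda\Phi|w|^2 .
$$

Put $S_3=S_2+\frac12\Omega P^2$. By (15), the terms in $\Phi N$ cancel, and

$$
\dot S_3\preceq-Q^2+c_3\Omega\Lambda\Phi|w|^2-\frac\Omega T\Phi^2\preceq-Q^2+\frac{c_3^2}4\,\kappa\Lambda^2|w|^4 .
$$

Finally, let $\gamma_0=\sqrt\kappa\,\Lambda$ and $S=S_1+S_3/\gamma_0$, which is an SOS quartic form. Using $16|w|^2Q\preceq Q^2/\gamma_0+64\gamma_0|w|^4$ in (16), we obtain

$$
\dot S+(Cz)^4\preceq\big(64+c_3^2/4\big)\gamma_0|w|^4 .\qquad∎
$$

The family of Section 2.1 shows that the square root cannot be improved.

**Example 9.** For (5), $f_z(\tau)=e^{-\tau}z(\tau)$. Cauchy–Schwarz on the coefficients of $z^2$ gives $z(0)^4\le8L\int_0^1z^4$, so $\Omega\le8e^4L$. The identity $f_z(\tau+1)=e^{-1}f_z(\tau)$ gives $T\le(1-e^{-2})^{-1}$. Hence $\kappa\lesssim n$, and Theorems 4 and 8 yield

$$
\sqrt n\ \lesssim\ W/V\ \le\ U/V\ \lesssim\ \sqrt n\,\log n .
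$$

Consequently, for large $\kappa_0$, the supremum of $U/V$ over all systems (1) satisfying Assumption 2 and $\kappa\le\kappa_0$ lies between constant multiples of $\sqrt{\kappa_0}$ and $\sqrt{\kappa_0}\log\kappa_0$. The same is true of $W/V$. In the worst case, arbitrary $C^4$ storage functions therefore improve on quartic SOS ones by at most a logarithmic factor. ◁

### 3.2 Dependence on the state dimension

A plant with widely separated time scales can have a large $\kappa$ at a fixed order. Its loss is nevertheless polynomial in the order.

**Theorem 10.** *Under Assumption 2, $U\le256\,\nu^7V$.*

**Proof.** Scale $C$ so that $V=1$. Normalize the controllability Gramian and take a Schur form. This gives coordinates $\zeta\in\mathbb C^\nu$ in which $A$ is lower triangular, $A+A^*+BB^*=0$, and $\alpha_i=-\operatorname{Re}A_{ii}$ is nonincreasing in $i$. The rows $\beta_i$ of $B$ then satisfy $|\beta_i|^2=2\alpha_i$, and $A_{il}=-\beta_i\beta_l^*$ for $l<i$.

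Put $v_i=w-\sum_{l\le i}\beta_l^*\zeta_l$. Then $\dot\zeta_i=A_{ii}\zeta_i+\beta_iv_{i-1}$, and so $\frac d{dt}|\zeta_i|^2=|v_{i-1}|^2-|v_i|^2$. Define the real quadratic forms

$$
X_i=2\alpha_i|\zeta_i|^2=|v_{i-1}-v_i|^2,\qquad X=\sum_iX_i,\qquad H_i=|\zeta_i|^2+2\sum_{l<i}|\zeta_l|^2 .
$$

The ordering of the $\alpha_i$ gives $X_i/2\preceq\alpha_iH_i\preceq X$. Moreover,

$$
\dot H_i=2|w|^2-|v_{i-1}|^2-|v_i|^2\preceq2|w|^2-X_i/2 .
$$

Therefore the SOS form $S=\sum_i\alpha_iH_i^2$ satisfies

$$
\dot S\preceq4\nu X|w|^2-\frac12\sum_iX_i^2\preceq4\nu X|w|^2-\frac{X^2}{2\nu}\preceq16\nu^3|w|^4-\frac{X^2}{4\nu}.\tag{17}
$$

The infimal input energy needed to reach a state is $|\zeta|^2$. By (11), the observability Gramian $M$ thus has norm at most $1$. The diagonal entries of $A^*M+MA=-C^*C$ give

$$
|C_i|^2\le4\alpha_i\sum_{l\ge i}|M_{il}|\le4\alpha_i\sqrt\nu .
$$

By Cauchy–Schwarz, $y_1\preceq2\nu^{3/2}X$, and hence $y_1^2\preceq4\nu^3X^2$. Multiplying (17) by $16\nu^4$ completes the proof. ∎

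## 4 Conclusion

The exactness that [1] obtains for linear outputs does not extend to its SOS program, even up to a constant factor. With linear dynamics, quadratic outputs and no duality gap, every polynomial storage function of the state can be off by a factor of order $\sqrt n$. On the class (1), the worst loss is the square root of the time-bandwidth product, up to a logarithm, and quartic SOS storage functions already achieve this order.

We have not determined whether the logarithm is needed. The worst-case exponent in $n$ alone also remains open, and our results place it between $1/2$ and $7$.
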